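# Sequential Parabolic Relaxation for Equality-constrained QCQP Has Worst-case Recovery Radius Θ(1/log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential penalized parabolic relaxation is known to recover a feasible point of a quadratically-constrained quadratic program from a regular initial point near the feasible set. In units set by the constraint Jacobian and the constraint matrices, the guaranteed radius can be of order $n^{-1/2}$, where $n$ is the order of these matrices. For equality constraints and a sufficiently large penalty, we prove that the true worst-case radius is $\Theta(1/\log\log n)$. The limit comes from an explicit instance on which neither the algorithm nor its accelerated variant ever becomes feasible, for any choice of parameters. We then show that anchoring the penalty to the initial point removes the dependence on $n$. The anchored scheme attains any fixed fraction below one of the radius known for penalized semidefinite programming. It also allows inequalities, provided that linear independence holds for an enlarged set of nearly binding constraints.

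## 1 Introduction

This paper concerns the recovery of feasible points for quadratically-constrained quadratic programming (QCQP). Madani, Ashraphijuo, Kheirandishfard and Atamtürk [1, 2] replace the semidefinite programming (SDP) relaxation with a cheaper *parabolic relaxation*. They solve it repeatedly, with a penalty centered at the previous solution.

Their guarantee for infeasible initial points [2, Theorem 2] requires
$$d<\frac{s}{2(\rho_1+\rho_2)}. \tag{1}$$
Here $d$ is the distance to the feasible set, $s$ is the smallest singular value of the constraint Jacobian, and $\rho_1,\rho_2$ measure the constraint matrices in the $1$-norm and the spectral norm. Since $\rho_1/\rho_2$ can be of order $\sqrt n$, the admissible value of the *normalized distance* $\rho_2d/s$ can be of order $n^{-1/2}$. Condition (1) concerns a single round, whereas the experiments in [2] take up to nine rounds to become feasible. We ask how far (1) can be relaxed when further rounds are allowed.

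One line of earlier work treats a single SDP. For vector variables, penalized SDP recovers a feasible point if $\rho_2d/s<1/4$ and the penalty is large [3, Theorem 2]. Related exactness regions for nearest-point problems are described in [4, 5].

Another line treats iterative methods for sharp, weakly convex functions [6, 7]. These converge in a tube whose width is the ratio of sharpness to weak convexity. The worst-case values of these constants for the parabolic relaxation are of order $s/\rho_1$ and $1$, which again leads to the scale of (1). Path lengths of gradient methods are studied in [8], where a logarithmic dependence on conditioning is found for convex quadratics.

We prove three results.

1. For equality constraints and a large penalty, the algorithm of [2] becomes feasible whenever the normalized distance is at most a small constant times $1/\log\log n$. It takes $O(1+\rho_1d/s)$ rounds, and this count is sharp.
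2. This radius is optimal up to a constant factor, even for the accelerated heuristic of [2] with arbitrary parameters.
3. If each center is averaged with the *initial* point, then the radius becomes $(1-\varepsilon)/4$, for any fixed $\varepsilon\in(0,1)$ and a large penalty. Inequalities are allowed under a stronger regularity condition than that of [2].

Several classical ideas enter the proofs. The first result adapts Bruck's argument for even convex functions [9] and combines it with a dyadic estimate in the manner of Young [10] and Rademacher–Menshov. The counterexample uses the logarithmic growth of triangular truncation [11] to drive a drift like that of Brockett's nonholonomic integrator [12]. Anchoring is due to Halpern [13].

### 1.1 Notations

A matrix $Y\in\mathbb R^{n\times m}$ is identified with its vectorization $y$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_2$ are induced matrix norms. We write $J^+$ for the pseudoinverse of $J$, $\mathbf e_j$ for a standard basis vector, and $a_{\le j}$ for the first $j$ entries of $a$. The cone of symmetric diagonally dominant matrices with nonnegative diagonal is $\mathbb D_n$. It is the dual of
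$$\mathcal Z=\{Z=Z^\top:\ 2|Z_{ij}|\le Z_{ii}+Z_{jj}\ \text{ for all } i,j\}.$$
Summing the defining inequalities gives, for symmetric $A$,
$$|\langle A,Z\rangle|\le\|A\|_1\operatorname{tr}Z\qquad(Z\in\mathcal Z). \tag{2}$$
All constants in $O(\cdot)$ are absolute.

## 2 Theoretical Results

This section defines the sequential schemes, states the theorems, and proves the two recovery guarantees.

### 2.1 Preliminaries

Let $q_k(Y)=\operatorname{tr}(Y^\top A_kY)+2\operatorname{tr}(B_k^\top Y)+c_k$, with $A_k$ symmetric. The QCQP minimizes $q_0$ over the nonempty set
$$\mathcal F=\{y:\ q_k(y)=0\ (k\in\mathcal E),\quad q_k(y)\le0\ (k\in\mathcal I)\}.$$
Let $q$ be the vector of constraint functions and $J$ its Jacobian. Fix an initial point $y^0\notin\mathcal F$ and a nearest point $\bar y\in\mathcal F$, and put $d=\|y^0-\bar y\|$.

**Definition 1 (Pencil norms).** Put $A(\tau)=\sum_{k\in\mathcal E\cup\mathcal I}\tau_kA_k$ and $\rho_i=\max_{\|\tau\|=1}\|A(\tau)\|_i$ for $i=1,2$.

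Then $\rho_2\le\rho_1\le\sqrt n\,\rho_2$. If $Q$ denotes the quadratic part of $q$, then
$$q(y+e)=q(y)+J(y)e+Q(e),\qquad |\langle\tau,Q(e)\rangle|\le\|A(\tau)\|_2\|e\|^2, \tag{3}$$
and $J$ is $2\rho_2$-Lipschitz.

**Definition 2 (Regularity).** For $R\ge0$, let
$$\mathcal B_R=\mathcal E\cup\{k\in\mathcal I:\ q_k(y^0)+R\|\nabla q_k(y^0)\|+R^2\|A_k\|_2\ge0\}.$$
Let $s_R$ be the minimum of $\|J(y^0)^\top\tau\|$ over unit vectors $\tau$ supported on $\mathcal B_R$.

The quasi-binding constraints of [2] correspond to $R=d$, and we write $s=s_d$. If $\mathcal I=\emptyset$, then $s_R=s$ for every $R$.

After the substitution $Z=X-YY^\top$ and division by the penalty $\eta$, the penalized parabolic relaxation with center $c$ reads
$$
\begin{aligned}
\underset{y,\ Z\in\mathcal Z}{\text{minimize}}\quad&\eta^{-1}\big(q_0(y)+\langle A_0,Z\rangle\big)+\operatorname{tr}Z+\|y-c\|^2\\
\text{subject to}\quad&q_k(y)+\langle A_k,Z\rangle=0\quad(k\in\mathcal E),\\
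&q_k(y)+\langle A_k,Z\rangle\le0\quad(k\in\mathcal I).
\end{aligned} \tag{4}
$$
Round $l$ returns any optimal solution $(y^l,Z^l)$ for the center $c^l$, starting from $c^1=y^0$. The round is *tight* if $Z^l=0$, in which case $y^l\in\mathcal F$. Two rules for the centers are proposed in [2].

- **Algorithm 1** uses a fixed $\eta$ and $c^{l+1}=y^l$.
- **Algorithm 2**, the accelerated heuristic, uses penalties $\eta_l>0$ and $c^{l+1}=(1-\lambda_l)y^l+\lambda_lc^l$, with $\lambda_l\in[0,1)$. It contains Algorithm 1 as a special case.

### 2.2 Statement of Theorems

The first theorem enlarges the radius in (1) for equality constraints.

**Theorem 1.** *Let $\mathcal I=\emptyset$ and $s>0$, and assume that*
$$\frac{\rho_2d}{s}\le\frac1{1200\,\log_2(2+\ln n)}. \tag{5}$$
*Then, for all sufficiently large $\eta$, one of the first $\lfloor10\rho_1d/s\rfloor+1$ rounds of Algorithm 1 is tight. If $q_0=0$, this holds for every $\eta>0$.*

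*Proof.* See Section 2.4. ∎

The second theorem shows that the iterated logarithm cannot be removed.

**Theorem 2.** *There are absolute constants $C$ and $n_0$ with the following property. For every $n\ge n_0$, there are an instance with $m=1$, $q_0=0$ and $\mathcal I=\emptyset$, and an initial point with $s>0$ and*
$$0<\frac{\rho_2d}{s}\le\frac C{\ln\ln n},$$
*such that every iterate of Algorithm 2 is at distance at least $d/2$ from $\mathcal F$, for all choices of $\eta_l>0$ and $\lambda_l\in[0,1)$. In particular, no round of either algorithm is tight.*

*Proof.* See Section 3.3. ∎

For large $n$, penalized SDP is tight on this instance in one round, by [3, Theorem 2].

### 2.3 Anchoring

The obstruction in Theorem 2 can be avoided by changing only the centers. Given $\varepsilon\in(0,1)$, let **Algorithm 3** solve (4) with a fixed $\eta$ and
$$c^l=\Big(1-\frac1{t_l}\Big)y^{l-1}+\frac1{t_l}\,y^0,\qquad t_l=1+\frac{\varepsilon^2}{200}(l-1).$$

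**Theorem 3.** *Let $\mathcal E$ and $\mathcal I$ be arbitrary, and put $R=52d/\varepsilon$. Assume that $s_R>0$ and*
$$\frac{\rho_2d}{s_R}\le\frac{1-\varepsilon}4 .$$
*Then, for all sufficiently large $\eta$, one of the first $\lceil800\sqrt n/\varepsilon^2\rceil$ rounds of Algorithm 3 is tight. If $q_0=0$, this holds for every $\eta>0$.*

*Proof.* See Section 2.4. ∎

For equality constraints, every initial point covered by the SDP guarantee of [3] is therefore covered by Theorem 3 for some $\varepsilon$.

### 2.4 Proofs

Under the hypotheses of Theorem 1 or 3, the constraints binding at $\bar y$ belong to $\mathcal B_d$. Their gradients at $\bar y$ are linearly independent, because $J$ is $2\rho_2$-Lipschitz.

Write $h_l=\operatorname{tr}Z^l$. A *stalled run* is a finite run of the algorithm with $q_0$ replaced by $0$, together with vectors $\tau^l$ such that, in every round,
$$\tau^l_{\mathcal I}\ge0,\qquad J(y^l)^\top\tau^l=-2(y^l-c^l),\qquad\langle\tau^l,q(y^l)\rangle=h_l, \tag{6}$$
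$$I+A(\tau^l)\in\mathbb D_n,\qquad\|A(\tau^l)\|_1\ge1. \tag{7}$$
The first lemma reduces both theorems to a bound on the length of such runs.

**Lemma 1.** *Consider Algorithm 1 or 3, and suppose that the binding gradients at $\bar y$ are linearly independent. If no stalled run has length $L$, then one of the first $L$ rounds is tight for all sufficiently large $\eta$. If $q_0=0$, this holds for all $\eta>0$.*

*Proof.* First, no $y$ and $\tau\ne0$ satisfy
$$\tau_{\mathcal I}\ge0,\quad A(\tau)\in\mathbb D_n,\quad J(y)^\top\tau=0,\quad\langle\tau,q(y)\rangle=0. \tag{8}$$
Otherwise $\langle\tau,q\rangle$ would be convex with minimum zero. Its value at $\bar y$ is nonpositive, so $\bar y$ would be a minimizer. Then $\tau$ would be supported on constraints binding at $\bar y$, with $J(\bar y)^\top\tau=0$. This contradicts independence.

Hence the objective multiplier in the Fritz John conditions of (4) is nonzero. Every optimal solution therefore has a multiplier $\tau$ with $\tau_{\mathcal I}\ge0$ and
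$$J(y)^\top\tau=-2(y-c)-\eta^{-1}\nabla q_0(y),\qquad\langle\tau,q(y)\rangle=\langle I+\eta^{-1}A_0,Z\rangle,$$
such that $I+\eta^{-1}A_0+A(\tau)$ lies in $\mathbb D_n$ and is orthogonal to $Z$. If $Z\ne0$, then (2) gives $\|\eta^{-1}A_0+A(\tau)\|_1\ge1$. This settles the case $q_0=0$.

In general, suppose that the first $L$ rounds all fail to be tight along a sequence $\eta\to\infty$. Comparison with $(\bar y,0)$, round by round, shows that the solutions are bounded. The multipliers are also bounded, since otherwise a normalized limit would satisfy (8). The feasible set of (4) is fixed, and its objective converges locally uniformly along any subsequence on which the centers converge. A subsequence thus converges to a stalled run of length $L$. ∎

For the next two lemmas, assume the hypotheses of Theorem 1 and put $\alpha=\rho_2d/s$. Let $U$ be the ball of radius $3d$ about $\bar y$. On $U$, the matrix $J$ has full row rank, with smallest singular value at least $s-8\rho_2d\ge s/2$.

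Consider a stalled run of Algorithm 1 with $y^0,\dots,y^k\in U$. Define
$$\Delta_l=y^l-y^{l-1},\qquad\psi_l=h_l+\|\Delta_l\|^2,\qquad\Psi(i,j)=\sum_{l=i+1}^j\psi_l .$$
Comparison with $(\bar y,0)$ and with the preceding solution gives
$$\psi_1\le d^2,\qquad\psi_{l+1}\le h_l=\psi_l-\|\Delta_l\|^2. \tag{9}$$
By (6), $\|\tau^l\|\le4\|\Delta_l\|/s$. Together with (7) and (9), this yields
$$\|\Delta_l\|\ge\frac s{4\rho_1}\ge\frac d{\sqrt n},\qquad\|A(\tau^l)\|_2\le4\alpha\le\frac12. \tag{10}$$

For $y\in U$, define the vector field $F_y(x)=-2J(x)^+Q(x-y)$ on $U$. The following lemma expresses the effect of non-convexity as a discrete line integral of this field.

**Lemma 2.** *Each $F_y$ is $\Gamma$-Lipschitz on $U$, where $\Gamma=50\alpha$. Moreover,*
$$d^2-\|y^k-\bar y\|^2=\Psi(0,k)+\sum_{l=1}^k\langle F_{\bar y}(y^l),\Delta_l\rangle, \tag{11}$$
*and, for $0\le i<j\le k$,*
$$\|y^i-y^j\|^2\le3\Psi(i,j)+\sum_{l=i+1}^j\langle F_{y^j}(y^l),\Delta_l\rangle. \tag{12}$$

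*Proof.* The derivative of $J^+$ is $-J^+\dot JJ^++(I-J^+J)\dot J^\top(JJ^\top)^{-1}$. On $U$, the map $J^+$ is therefore bounded by $2/s$ and is $16\rho_2/s^2$-Lipschitz. The map $Q(\cdot-y)$ is bounded by $36\rho_2d^2$ and is $12\rho_2d$-Lipschitz. So $F_y$ has Lipschitz constant at most $48\alpha+1152\alpha^2\le\Gamma$.

By (6), $\tau^l=-2(J(y^l)^+)^\top\Delta_l$. Using (3), we obtain
$$
\begin{aligned}
\|y^{l-1}-y\|^2-\|y^l-y\|^2&=\|\Delta_l\|^2+\langle\tau^l,J(y^l)(y^l-y)\rangle\\
&=\psi_l-\langle\tau^l,q(y)\rangle+\langle F_y(y^l),\Delta_l\rangle .
\end{aligned}
$$
Summing with $y=\bar y$ proves (11).

Next, diagonal dominance of $I+A(\tau^l)$ and (10) imply
$$\|A(\tau^l)\|_1\le1+2\max_i|A(\tau^l)_{ii}|\le2.$$
All constraints are equalities. Hence, for $l\le j$,
$$-\langle\tau^l,q(y^j)\rangle=\langle A(\tau^l),Z^j\rangle\le2h_j\le2\psi_l .$$
Summing with $y=y^j$ proves (12). ∎

For a vector field $F$ on $U$, put
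$$I_F(i,j)=\sum_{l=i+1}^j\langle F(y^l)-F(y^j),\Delta_l\rangle .$$
The next lemma produces the iterated logarithm. The run splits into $O(\log n)$ short segments, which can be merged in $O(\log\log n)$ dyadic levels.

**Lemma 3.** *Every $\Gamma$-Lipschitz field $F$ on $U$ satisfies $|I_F(0,k)|\le\Psi(0,k)/2$.*

*Proof.* Let $\omega_l=\|\Delta_l\|^2/\psi_l\in(0,1]$. For $l<k$, (9) gives
$$\omega_l\le1-\psi_{l+1}/\psi_l\le\ln(\psi_l/\psi_{l+1}).$$
Since $\psi_1\le d^2$ and $\psi_k\ge d^2/n$, we have $\sum_l\omega_l\le1+\ln n$.

Split $\{1,\dots,k\}$ into consecutive segments, closing a segment as soon as its sum of $\omega_l$ reaches $1$. There are at most $2+\ln n$ segments, and each has sum at most $2$. Put $T=\lceil\log_2(2+\ln n)\rceil$. By (5), $\Gamma(1+2T)\le1/2$.

We prove the following by induction on $t\le T$. If $(i,j]$ is a union of at most $2^t$ consecutive segments, then
$$|I_F(i,j)|\le\Gamma(1+2t)\Psi(i,j)\quad\text{for every $\Gamma$-Lipschitz }F. \tag{13}$$
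Since $F_{y^j}(y^j)=0$, inequalities (12) and (13) together imply
$$\|y^i-y^j\|^2\le4\Psi(i,j). \tag{14}$$

For one segment, the Cauchy–Schwarz inequality gives
$$|I_F(i,j)|\le\frac\Gamma2\Big(\sum_l\|\Delta_l\|\Big)^2\le\frac\Gamma2\,\Psi(i,j)\sum_l\omega_l\le\Gamma\,\Psi(i,j).$$
For the inductive step, split $(i,j]$ at $r$ into two unions of at most $2^{t-1}$ segments. Then
$$I_F(i,j)=I_F(i,r)+I_F(r,j)+\langle F(y^r)-F(y^j),\,y^r-y^i\rangle .$$
By (14) for the two parts, the last term has absolute value at most
$$4\Gamma\sqrt{\Psi(i,r)\Psi(r,j)}\le2\Gamma\,\Psi(i,j).$$
This proves (13), and the case $t=T$ gives the lemma. ∎

*Proof of Theorem 1.* Consider a stalled run, and suppose that $y^0,\dots,y^k\in U$. The sum in (11) equals
$$I_{F_{\bar y}}(0,k)+\langle F_{\bar y}(y^k),y^k-y^0\rangle .$$
The second term has absolute value at most $3\Gamma d\cdot4d\le d^2/2$. Lemma 3 now gives
$$\|y^k-\bar y\|^2+\tfrac12\Psi(0,k)\le\tfrac32d^2. \tag{15}$$
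By (9), each step has length at most $d$. Thus $y^1\in U$, and (15) places $y^{k+1}$ in $U$. By induction, (15) holds throughout the run.

Let $L$ be its length. By (9) and (10), $\psi_l\ge(L-l+1)s^2/(16\rho_1^2)$. Therefore
$$\frac{L^2s^2}{32\rho_1^2}\le\Psi(0,L)\le3d^2,$$
so $L<10\rho_1d/s$. Lemma 1 completes the proof. ∎

We turn to Theorem 3. Translate and scale so that $y^0=0$ and $d=1$, and put $\chi=\varepsilon/10$. A constraint that holds strictly at $y$ may still have a nonzero multiplier in (4). The following lemma controls these multipliers as well.

**Lemma 4.** *Under the hypotheses of Theorem 3, suppose that $\|y\|\le1+\chi$, $\tau_{\mathcal I}\ge0$ and $\langle\tau,q(y)\rangle\ge0$. Then*
$$\|A(\tau)\|_2\le\tfrac12(1-8\chi)\,\|J(y)^\top\tau\| .$$

*Proof.* Write $\tau=\beta+\nu$, with $\beta$ supported on $\mathcal B_R$ and $\nu\ge0$ supported outside it. Put $b=\|J(y)^\top\beta\|$. Since $2\rho_2\|y\|\le s_R/2$, we have $\|\beta\|\le2b/s_R$, and hence $\|A(\beta)\|_2\le(1-10\chi)b/2$.

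As $\langle\beta,q(\bar y)\rangle\le0$ and $\|\bar y-y\|\le2.1$, equation (3) gives $\langle\beta,q(y)\rangle\le5b$.

Let $r=5/\chi$, so that $\|y\|+r\le R$. For $k\notin\mathcal B_R$, expansion at the origin gives
$$q_k(y)+r\|\nabla q_k(y)\|+r^2\|A_k\|_2\le q_k(0)+R\|\nabla q_k(0)\|+R^2\|A_k\|_2<0 .$$
Multiplying by $\nu_k$ and summing, we find
$$r\|J(y)^\top\nu\|+r^2\|A(\nu)\|_2\le-\langle\nu,q(y)\rangle\le\langle\beta,q(y)\rangle\le5b .$$
Thus $\|J(y)^\top\tau\|\ge(1-\chi)b$ and $\|A(\tau)\|_2\le(1-9\chi)b/2$. The claim follows from $1-9\chi\le(1-8\chi)(1-\chi)$. ∎

*Proof of Theorem 3.* Consider a stalled run. Up to a constant, $t_l$ times the objective of round $l$ is
$$t_l\operatorname{tr}Z+\|y\|^2+(t_l-1)\|y-y^{l-1}\|^2 .$$
Put $E_l=t_lh_l+\|y^l\|^2$ and $p_l=(t_l-1)(y^l-y^{l-1})$. We claim that $E_l\le1+\chi$ for all $l$. Comparison with $(\bar y,0)$ gives $E_1\le1$.

Suppose that $E_{l-1}\le1+\chi$, and compare round $l$ with $(y^{l-1},Z^{l-1})$. Since $t_l-t_{l-1}=\chi^2/2$, $h_{l-1}\le2/t_{l-1}$ and $t_l-1\le t_{l-1}$, we get
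$$E_l\le E_{l-1}+\frac{\chi^2-\|p_l\|^2}{t_{l-1}} . \tag{16}$$
In particular, $\|y^l\|\le1+\chi$. By (6), $t_lJ(y^l)^\top\tau^l=-2(y^l+p_l)$, so Lemma 4 gives
$$t_l\|A(\tau^l)\|_2\le(1-8\chi)\|y^l+p_l\|. \tag{17}$$

If $\|p_l\|\ge\chi$, then (16) proves the claim. Otherwise, the right side of (17) is at most $1-6\chi$. With $e=\bar y-y^l$, the inequality $\langle\tau^l,q(\bar y)\rangle\le0$ and (3) then give
$$t_lh_l\le2\langle y^l+p_l,e\rangle+(1-6\chi)\|e\|^2 .$$
Since $2\langle y^l,e\rangle=1-\|y^l\|^2-\|e\|^2$, it follows that
$$E_l\le1+2\chi\|e\|-6\chi\|e\|^2\le1+\chi .$$
This proves the claim.

By (7), $\|A(\tau^l)\|_2\ge n^{-1/2}$. If $3\sqrt n\le t_l\le4\sqrt n$, then (17) forces $\|p_l\|\ge1.9$, and (16) gives $E_l\le E_{l-1}-3/(4\sqrt n)$. A run of length $\lceil800\sqrt n/\varepsilon^2\rceil$ contains at least $199\sqrt n$ such rounds. This contradicts $E_l\ge0$, so Lemma 1 applies. ∎

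## 3 Worst-case Instances

Section 3.1 shows how to make the relaxation assign prescribed weights to a system of equations. Section 3.2 uses this to show that the round count in Theorem 1 is sharp, and Section 3.3 proves Theorem 2. Throughout, $m=1$, $q_0=0$ and $\mathcal I=\emptyset$, so $\eta$ plays no role in (4).

### 3.1 Prescribing the Weights of the Equations

Let $f_1,\dots,f_r$ be quadratic functions of $x$, with quadratic parts $x^\top G_jx$. Choose weights $\mu_j>0$ with $\mu_j\|G_j\|_1\le1/2$. Let $H$ be a Hadamard matrix of order $P\ge4$. Introduce $z=(z_0,\dots,z_r)$ with $z_j\in\mathbb R^P$, and impose
$$q_j(x,z)=f_j(x)-\frac2{\mu_jP}\,z_0^\top Hz_j=0,\qquad j=1,\dots,r. \tag{18}$$
The symmetric matrix of the form $\frac2Pz_0^\top Hz_j$ has $1$-norm $1$ and spectral norm $P^{-1/2}$. Define
$$\phi(x)=\max_j\mu_j|f_j(x)| .$$

**Lemma 5.** *For the center $(c,0)$, every optimal solution of (4) has $z=0$ and $\operatorname{tr}Z=\phi(x)$, where $x$ is the unique minimizer of $\phi(x)+\|x-c\|^2$.*

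*Proof.* We have $\|\mu_jA_j\|_1=1$. By (2), every feasible point of (4) satisfies
$$\operatorname{tr}Z\ge\max_j\mu_j|q_j(x,z)|\ge\phi(x)-\|z\|^2/2 .$$
Its objective value is thus at least $\phi(x)+\|x-c\|^2+\|z\|^2/2$.

For $z=0$ and any $x$, this bound is attained. Let the $(z_0,z_0)$ block of $Z$ be $\phi(x)I/P$, and let its $(z_0,z_j)$ block be $\mu_jf_j(x)H/(2P)$. Complete $Z$ by symmetry and zeros. Then $Z\in\mathcal Z$, the constraints of (4) hold, and $\operatorname{tr}Z=\phi(x)$.

Finally, $\phi+\|\cdot-c\|^2$ is a maximum of strongly convex quadratics, so its minimizer is unique. ∎

### 3.2 The Number of Rounds

Take the single function $f_1(x)=x$ on $\mathbb R$, with $\mu_1=P^{-1/2}$. Start from $(x,z)=(\delta,0)$, where $0<\delta\le1/4$. Then $n=2P+1$, $\rho_1=\sqrt P$ and $\rho_2=s=1$. Feasible points satisfy $\|z\|^2\ge|x|$, so $d=\delta$.

By Lemma 5, Algorithm 1 lowers $x$ by $\mu_1/2$ per round until it reaches zero. Its first tight round is exactly $\lceil2\rho_1d/s\rceil$. Hence the count in Theorem 1 has the right order, and (1) is asymptotically sharp for a single round.

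### 3.3 Escape from a Nearby Feasible Point

Let $K$ be a large even integer, and put
$$M=K^5,\qquad N=KM,\qquad\gamma=K^{-3}=N^{-1/2},\qquad\theta=\gamma^3,\qquad\delta=\frac{C_0}{\ln K}.$$
The absolute constant $C_0$ is fixed below. No implied constant depends on it.

Define the $K\times K$ skew-symmetric matrix
$$(S_0)_{ki}=\begin{cases}\dfrac2{K\sin(\pi(k-i)/K)},&k-i\text{ odd},\\[2mm]0,&k-i\text{ even}.\end{cases}$$
It satisfies $S_0^2=-I$. To see this, let $V$ be the $K\times K/2$ matrix with entries $V_{kr}=\sqrt{2/K}\,e^{\mathrm i\pi k(2r-1)/K}$. Geometric sums give $V^*V=2I$ and $VV^*=I+\mathrm iS_0$, so $(I+\mathrm iS_0)^2=2(I+\mathrm iS_0)$.

For $0<r<K$, we have $2\min(r,K-r)\le K\sin(\pi r/K)\le\pi r$. The triangular sums $\Lambda_k=\sum_{i<k}(S_0)_{ki}$ therefore satisfy
$$\pi^{-1}\ln k\le\Lambda_k\le2(1+\ln K). \tag{19}$$

**The instance.** Let $S$ be block diagonal with $M$ copies of $S_0$, and let $g(w)=w(1-w)$. For $x=(\xi,w,v)\in\mathbb R^N\times\mathbb R\times\mathbb R$, define
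$$f_{\le N}=(I+wS)\xi-\gamma g(w)\mathbf 1,\qquad f_{N+1}=g(w),\qquad f_{N+2}=v^2+v+w. \tag{20}$$
Apply (18) with $\mu_j=\theta^{j+1}$. Let $P$ be the least power of two with $\sqrt P\ge2/(\theta\mu_{N+2})$. The initial point is $x^0=(0,\delta,0)$, $z=0$.

The weights force the equations to be corrected one at a time. Correcting equation $j$ pushes $w$ by an amount involving $(S\xi)_j$. Only the earlier entries of $\xi$ have been filled in at that time, so these pushes involve the positive sums $\Lambda_k$. We show that they carry $w$ from $\delta$ toward $1$, where $f_{N+2}$ cannot vanish.

**Parameters.** The origin is feasible, so $d\le\delta$. The Jacobian of $f$ at $x^0$ is block triangular, and back substitution bounds the norm of its inverse by $4$. Thus $s\ge1/4$. The spectral pencil norm of $f$ lies in $[1,3]$, and that of the terms in $z$ is at most $\theta$. Hence
$$\rho_2d/s\le12\delta. \tag{21}$$
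For large $K$, the number of variables is at most $\exp(K^7)$.

A feasible point with $\|z\|\le1$ has $|f_{N+1}|,|f_{N+2}|\le\theta$. The second bound gives $w\le1/2$, and the first then gives $|w|\le2\theta$. Consequently,
$$\operatorname{dist}\big((\xi,w,v,0),\mathcal F\big)\ge\min\{1,\,w-2\theta\}. \tag{22}$$

**The iterates.** Fix any run of Algorithm 2. By Lemma 5, we may omit $z$. From now on, $J$ denotes the Jacobian of $f$, and $J_j$ consists of its first $j$ rows. With $a=S\xi-\gamma g'(w)\mathbf 1$, the identity $S^2=-I$ gives, at every point,
$$J_NJ_N^\top=(1+w^2)I+aa^\top\succeq I. \tag{23}$$

Put $r_l=\|x^l-c^l\|$ and $\psi_l=\phi(x^l)+r_l^2$. Using $x^l$ as a candidate in round $l+1$ gives
$$r_l\,\|c^{l+1}-c^l\|=(1-\lambda_l)r_l^2\le\psi_l-\psi_{l+1}. \tag{24}$$
Also $\psi_1\le\phi(x^0)\le\theta^2$, so $r_l\le\theta$ for all $l$.

Call round $l$ *regular* if $\phi(x^l)>r_l^2$. In any other round, $r_l^2\ge\psi_l/2$. By (24), the center then moves by at most $2\sqrt2(\sqrt{\psi_l}-\sqrt{\psi_{l+1}})$. Thus **all irregular rounds together move the center by at most $3\theta$**.

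Call an index $i$ *active* if $\mu_i|f_i(x^l)|=\phi(x^l)$. In a regular round $\phi(x^l)>0$, so optimality gives a vector $\tau$ supported on active indices with
$$x^l-c^l=-\tfrac12J(x^l)^\top\tau,\qquad\sum_i|\tau_i|/\mu_i=1. \tag{25}$$

Let $l_j$ be the first regular round in which some index $i\ge j$ is active, with $l_j=\infty$ if there is none. Then $l_1\le l_2\le\cdots$. *Stage $j$* consists of the rounds $l_j\le l<l_{j+1}$. If $l_j<\infty$, put $\hat x_j=c^{l_j}$.

The next lemma identifies a stage with one Gauss–Newton step, up to second order.

**Lemma 6.** *Let $j\le N$, $l_j<\infty$ and $\|\hat x_j\|\le10$. Evaluate $f$, $J$, $a$ and $w$ at $\hat x_j$. During stage $j$, the center travels a total length $O(|f_j|+\theta)$. If $l_{j+1}<\infty$, then*
$$w(\hat x_{j+1})-w=-\frac{f_ja_j}{D_j}+O(f_j^2+\theta), \tag{26}$$
$$f_i(\hat x_{j+1})-f_i=-\frac{f_ja_ja_i}{D_j}+O(f_j^2+\theta)\qquad(j<i\le N), \tag{27}$$
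*where $D_j=1+w^2+\|a_{\le j}\|^2$. In addition, $\|f_{\le j-1}\|=O(\theta)$.*

*Proof.* On balls of constant radius about the origin, $\|f\|$ and $\|J\|_2$ are $O(1)$. An index at least $j$ is active in the regular round $l_j$, so
$$\psi_{l_j}\le2\phi(x^{l_j})\le2\mu_j\big(|f_j|+O(\theta)\big).$$
For $i<j$, this gives $f_i(x^{l_j})=O(\theta^{j-i})$. Since $r_{l_j}\le\theta$, the last assertion follows.

In a regular round of stage $j$, the vector $\tau$ in (25) is supported on $\{1,\dots,j\}$. Hence $\|\tau\|\ge\mu_j/2$, and (23) gives $r_l\ge\|\tau\|/2\ge\mu_j/4$. By (24), these rounds move the center by at most $4\psi_{l_j}/\mu_j$ in total. Adding the irregular rounds proves the length bound.

Now let $l_{j+1}<\infty$ and $e=\hat x_{j+1}-\hat x_j$. The Jacobian changes by $O(|f_j|+\theta)$ during the stage. By (25) and $\|\tau\|\le2r_l$, the vector $e$ is therefore within $O(f_j^2+\theta)$ of the row space of $J_j$.

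The first paragraph, applied at $l_{j+1}$, gives $\|f_{\le j}(\hat x_{j+1})\|=O(\theta)$. Taylor expansion then gives $J_je=-f_j\mathbf e_j+O(f_j^2+\theta)$. Since $\|J_j^+\|_2\le1$,
$$e=-f_jJ_j^\top(J_jJ_j^\top)^{-1}\mathbf e_j+O(f_j^2+\theta).$$
The $w$-column of $J_j$ is $a_{\le j}$. By (23), we have $(J_jJ_j^\top)^{-1}a_{\le j}=a_{\le j}/D_j$ and $J_j\nabla f_i=a_ia_{\le j}$ for $j<i\le N$. These identities yield (26) and (27). ∎

The final lemma adds up the stages belonging to one block of $S$.

**Lemma 7.** *Let $j$ be the first index of a block, let $l_j<\infty$, and suppose that $\bar w=w(\hat x_j)\in[0,1.1]$. Write $\bar g=g(\bar w)$ and $\bar g'=g'(\bar w)$. During the $K$ stages of this block, all centers have $w=\bar w+O(K\gamma)$. If $l_{j+K}<\infty$, then*
$$M\big(w(\hat x_{j+K})-\bar w\big)=\kappa_1\bar g^2\ln K-\kappa_2\,\bar g\,\bar g'+O(1/K), \tag{28}$$
*where $\kappa_1$ lies between two positive absolute constants and $0<\kappa_2\le1$.*

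*Proof.* A regular round moves a block of $\xi$ only if an index of that block is active. It moves $v$ only if $N+2$ is active. So the current block has norm at most $3\theta$ at $\hat x_j$. The later blocks, together with $v$, have norm at most $3\theta$ throughout these $K$ stages.

We claim that at the start of each of these stages that is reached,
$$w=\bar w+O(K^2\gamma^2),\qquad f_i=-\gamma\bar g+O(K\gamma^2) \tag{29}$$
for the index $i$ of that stage and every later index $i\le N$. This holds for the first stage.

Since $|\bar g|\le1/4$, (29) implies $|f_i|\le\gamma$ for large $K$. The earlier residuals have norm $O(\theta)$. Thus $\|\xi\|\le\|f_{\le N}\|+|g(w)|\le3$, and Lemma 6 applies with stage length $O(\gamma)$. The constant here does not depend on those in (29).

As long as (29) holds, the current block of $\xi$ therefore has norm $O(K\gamma)$, and $a_i=O(K\gamma)$ within that block. By (26) and (27), one stage changes $w$ by $O(K\gamma^2)$ and each later residual of the block by $O(\gamma^2)$. Residuals of later blocks equal $-\gamma g(w)+O(\theta)$. Summing over at most $K$ stages proves (29) by induction, and with it the first assertion.

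Consider the start of the $k$-th stage of the block, with index $j'=j+k-1$. Let $\xi'$ be the current block of $\xi$, and put $u=(I+wS_0)\xi'$. By (20) and (29), the entries of $u$ equal $\gamma\bar g$ before position $k$ and $0$ from position $k$ onward, up to errors $O(K\gamma^2)$. Since
$$S_0\xi'=\frac{S_0u+wu}{1+w^2},$$
we obtain
$$a_{j'}=\gamma\Big(\frac{\bar g\Lambda_k}{1+\bar w^2}-\bar g'\Big)+O(K^{3/2}\gamma^2).$$
By (26), this stage changes $w$ by
$$\gamma^2\left[\frac1{D_{j'}}\Big(\frac{\bar g^2\Lambda_k}{1+\bar w^2}-\bar g\,\bar g'\Big)+O\Big(\bar g^2+\frac1K\Big)\right],\qquad1\le D_{j'}=O(1).$$
Sum over $k$ and use $K\gamma^2=1/M$. By (19), the average of $\Lambda_k$ is of order $\ln K$, which absorbs the term $O(\bar g^2)$ for large $K$. This proves (28). ∎

*Proof of Theorem 2.* We show that every iterate has $w\ge0.8\delta$. If $l_1=\infty$, all iterates lie within $4\theta$ of $x^0$, and this is clear.

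Otherwise, put $w_b=w(\hat x_{bK+1})$ for those $b\in\{0,\dots,M\}$ with $l_{bK+1}<\infty$. Then $w_0=\delta+O(\theta)$. Equation (28) has three consequences.

1. If $w_b\in[0,1.1]$, then $|w_{b+1}-w_b|=O(\ln K/M)$.
2. If $w_b\in[0.9\delta,0.95]$, then $g(w_b)\ge w_b/20$ and $|g'(w_b)|\le1$. For $C_0$ large, and then $K$ large, the first term of (28) dominates. Thus, for an absolute $\kappa>0$,
$$w_{b+1}-w_b\ge\kappa\,w_b^2\ln K/M .$$
3. If $w_b\in[1,1+K^{-1/2}]$, then $gg'\ge0$ and $g^2=O(1/K)$. Thus $w_{b+1}-w_b\le O(\ln K/(KM))$.

There are at most $M$ blocks, so facts 1 and 3 keep $w_b\le1+O(\ln K/K)$. Facts 1 and 2 keep $w_b\ge0.9\delta$. They also keep $w_b\ge0.94$ once the sequence has exceeded $0.95$. By Lemma 7 and $r_l\le\theta$, every iterate before round $l_{N+1}$ has $w\ge0.8\delta$.

It remains to treat the case $l_{N+1}<\infty$. While $w_b\le0.95$, facts 1 and 2 give
$$\frac1{w_b}-\frac1{w_{b+1}}\ge\frac{\kappa\ln K}{2M}.$$
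If $C_0>3/\kappa$, this cannot continue for $M$ blocks. Hence $w_M\in[0.94,1.01]$ and $|g(w_M)|<0.06$.

An index at least $N+1$ is active in the regular round $l_{N+1}$, so $\psi_{l_{N+1}}\le\mu_{N+1}/8$. By (24), every iterate from this round onward satisfies $|g(w)|\le1/8$, which excludes $w\in[1/4,3/4]$. Consecutive iterates differ by at most $2\theta$. They therefore satisfy $w>3/4$ forever.

By (22), every iterate is at distance at least $\delta/2\ge d/2$ from $\mathcal F$.

Finally, given a large $n$, take the largest even $K$ with $K^7\le\ln n$. Pad the instance with variables that start at zero and appear in no constraint. Since $\ln K\ge\frac18\ln\ln n$, inequality (21) gives $\rho_2d/s\le96C_0/\ln\ln n$. ∎

## 4 Conclusions

For equality-constrained QCQP and a large penalty, repeating the parabolic relaxation enlarges its worst-case normalized recovery radius from order $n^{-1/2}$ to order $1/\log\log n$. No choice of parameters in the accelerated heuristic improves this order. The counterexample is asymptotic, since its dimension is doubly exponential in the reciprocal of the normalized distance.

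Anchoring the centers gives the dimension-free radius $(1-\varepsilon)/4$, and it covers inequalities under the enlarged regularity condition of Theorem 3. We have not optimized the constants or computed an explicit penalty threshold for $q_0\ne0$. Theorem 1 uses the equality constraints in (12) and makes no claim about inequalities.
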